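\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\smi}{\textnormal{\textsc{smi}}}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\up}{up}

\title{Profile-based optimality in the stable marriage problem\\ by path reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Stable Marriage problem with Incomplete lists (\smi), where preferences are strict. A stable matching is \emph{rank-maximal} if no stable matching beats it on the number of first choices, with ties broken by second choices, then third choices, and so on. Cooper and Manlove showed that one can be found in $O(nm^2\log n)$ time using polynomially-bounded weight vectors, where there are $n$ agents on each side and the preference lists have total length $m$. We give a short proof of their theorem whose only external ingredient is the Gale--Shapley algorithm. The proof needs no rotations, lattice structure, Max Flow--Min Cut Theorem or dynamic trees. It yields an algorithm that takes $O(m^2)$ time and $O(m)$ space, and whose weight vectors have entries in $\{0,1,2\}$. The same argument finds a \emph{generous} stable matching in $O(\min\{m,nd\}^2)$ time, where $d$ is the degree of a minimum regret stable matching.
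\end{abstract}

\section{Introduction}

\subsection{Background}
The study of stable marriage began with Gale and Shapley \cite{GS62}. In the version with incomplete lists (\smi), each man strictly ranks some of the women and each woman strictly ranks some of the men. The goal is a matching in which no man and woman would both gain by pairing up with each other. We write $n$ for the number of agents on the larger side and $m$ for the total length of the lists.

The Gale--Shapley algorithm finds a stable matching in linear time, but its output is the best possible for one side and the worst possible for the other. Criteria that treat the two sides alike can be based on the \emph{profile} of a matching, which counts the agents receiving their $k$th choice for each $k$. A \emph{rank-maximal} stable matching maximises these counts in turn, starting from first choices. A \emph{generous} stable matching minimises them in turn, starting from last choices.

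Irving et al.\ \cite{ILG87} reduced the rank-maximal problem to a minimum cut problem with capacities exponential in $n$. Cooper and Manlove \cite{CM19} removed the need for such numbers. Their main theorem states that a rank-maximal stable matching can be found in $O(nm^2\log n)$ time using polynomially-bounded weight vectors. For generous stable matchings they obtained the bound $O(\min\{m,nd\}^2d\log n)$, where $d$ is the smallest possible value of the worst rank in a stable matching.

\subsection{Motivation}
The proof in \cite{CM19} has several layers. It starts from the correspondence between stable matchings and closed sets of rotations, and from the construction of a sparse rotation digraph \cite{ILG87,GI89}. It introduces vector-valued flows and proves a Max Flow--Min Cut Theorem for them by translation to exponential weights. It then relates minimum cuts to optimal closed sets, and adapts the dynamic tree algorithm of Sleator and Tarjan \cite{ST83} to vectors. The purpose of avoiding exponential weights is to ease implementation, so it is desirable to have an algorithm, and a proof, that can be written out in full.

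\subsection{Contribution}
We prove that a rank-maximal stable matching in an instance of \smi\ can be found in $O(m^2)$ time and $O(m)$ space, using weight vectors with entries in $\{0,1,2\}$ and arc counters of size at most $2n+2$ (Theorem~\ref{thm:main}). This implies the main theorem of \cite{CM19}. We also find a generous stable matching in $O(\min\{m,nd\}^2)$ time (Theorem~\ref{thm:gen}).

The algorithm reads a digraph off the preference lists and the stable pairs, and then repeatedly finds an arbitrary $s$--$t$ path and reverses it. We minimise the number of agents who do \emph{worse} than their $k$th choice, for $k=1,2,\dots$ in turn. With this objective, the total number of reversals equals the number of list entries that assigned agents prefer to their final partners, which is at most $m$. For this reason no efficient flow algorithm is needed. Everything that we use is proved below, apart from the Gale--Shapley theorem.

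\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation and proves two classical facts about stable pairs. Section~\ref{sec:rm} proves the main theorem, and Section~\ref{sec:gen} treats generous stable matchings. Section~\ref{sec:conc} concludes.

\subsection{Related work}
The closest earlier work is that of Fleiner et al.\ \cite[Corollary 2.4 and Section 4.1.1]{FFK24}. They optimise several cost functions lexicographically over the stable matchings, using one maximum flow per function and passing the residual digraph to the next stage. Mai and Vazirani \cite[Section 5.3.2]{MV18} had earlier treated two functions in succession. The underlying description of all minimum cuts is due to Picard and Queyranne \cite{PQ80}. Our division into rounds follows these works. Lemma~\ref{lem:rev} is the augmenting path argument of Ford and Fulkerson \cite{FF62} in its familiar path-reversal form, which also gives the description in \cite{PQ80}.

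Fleiner et al.\ \cite{FFK24} also avoid rotations, and represent stable pairs by arcs that leave a cut. Their representation is derived from the lattice of stable matchings, and its digraph joins a vertex to every vertex that it forces, so it can be dense. They call a strongly polynomial maximum flow algorithm at each stage. The bound of \cite{CM19} can be recovered from their scheme by bringing back the rotation digraph and the Sleator--Tarjan algorithm. Our digraph has linear size and is verified directly from Lemma~\ref{lem:opp}, and the count of reversals replaces the flow algorithm. The idea of expressing stability by linearly many implications comes from the 2-\textsc{sat} descriptions of Feder \cite{Fed92} and of Fleiner, Irving and Manlove \cite{FIM07}.

We do not claim the fastest algorithm. Feder \cite{Fed92} achieves $O(n^{0.5}m^{1.5})$ time for the rank-maximal problem, by an approach that involves exponential weights (see the discussion in \cite{CM19}).

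\section{Preliminary definitions and results}
\label{sec:prelim}

\subsection{Formal definition of SMI}
An instance $I$ of \smi\ has at most $n$ men and at most $n$ women, called \emph{agents}. Each agent has a strictly ordered list of agents from the other side, and the lists have total length $m$. A man--woman pair is \emph{acceptable} if each is on the other's list, and $E$ is the set of acceptable pairs. To exclude trivialities we take $E\neq\emptyset$ and $m\geq n$; the latter holds whenever no list is empty. Space is measured in words of $O(\log m)$ bits.

A \emph{matching} $M$ is a set of disjoint acceptable pairs. An agent $a$ of a pair $e\in E$ is \emph{better off in $M$ than in $e$} if $a$ is assigned in $M$ and prefers that partner to the other member of $e$. We say that $a$ is \emph{worse off} if $a$ has the opposite preference or is unassigned. If $e\notin M$ then exactly one of these holds, and if $e\in M$ then neither does. The pair $e$ \emph{blocks} $M$ if both of its agents are worse off in $M$ than in $e$. A matching is \emph{stable} if no pair blocks it.

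\begin{theorem}[\cite{GS62}; see also \cite{GI89}]
\label{thm:gs}
Every instance of \smi\ has a stable matching in which each man does at least as well as in any other stable matching. This \emph{man-optimal} stable matching can be found in $O(m)$ time.
\end{theorem}

\subsection{Stable pairs}
A \emph{stable pair} is a pair that belongs to some stable matching. Let $F$ be the set of stable pairs. The first lemma is classical \cite{Knu76,GS85}, and we include a counting proof.

\begin{lemma}
\label{lem:opp}
\emph{(i)} All stable matchings assign the same agents.
\emph{(ii)} Let $M$ be a stable matching and let $e\in F$. Either agent of $e$ is better off in $M$ than in $e$ if and only if the other agent is worse off.
\end{lemma}
\begin{proof}
Let $M$ and $M'$ be stable. Let $X$ be the set of agents who strictly prefer $M$, and $X'$ the set who strictly prefer $M'$. Each agent of $X$ lies in a pair of $M\setminus M'$, and no such pair contains two agents of $X$, as it would block $M'$. Hence $|X|\leq|M\setminus M'|$, and likewise $|X'|\leq|M'\setminus M|$. Every agent covered by $M\setminus M'$ or by $M'\setminus M$ lies in $X\cup X'$, so
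\[
2\max\{|M\setminus M'|,\,|M'\setminus M|\}\;\leq\;|X|+|X'|\;\leq\;|M\setminus M'|+|M'\setminus M|.
\]
All of these inequalities must therefore be equalities. So each of $M\setminus M'$ and $M'\setminus M$ covers exactly $X\cup X'$, which gives (i). Also, each pair of $M'\setminus M$ has one agent in $X'$ and the other in $X$. Choosing $M'$ to contain $e$ gives (ii) when $e\notin M$, and (ii) is trivial when $e\in M$.
\end{proof}

Stable pairs can be recognised by the standard device of truncating a list (cf.\ \cite{KMP90}).

\begin{lemma}
\label{lem:pairs}
The set $F$ can be found in $O(m^2)$ time and $O(m)$ space.
\end{lemma}
\begin{proof}
For $e=(u,w)\in E$, form $I_e$ by deleting the men after $u$ from the list of the woman $w$. Let $M_e$ be the man-optimal stable matching of $I_e$. It suffices to show that $e\in F$ if and only if $e\in M_e$.

No deleted pair can block a matching that contains $e$, so such a matching is stable in $I$ exactly when it is stable in $I_e$. Thus $e\in M_e$ implies $e\in F$. Conversely, if $e\in F$ then $e$ is a stable pair of $I_e$. By man-optimality, $u$ is no worse off in $M_e$ than in $e$. Nor is $w$, since she is assigned by Lemma~\ref{lem:opp}(i) and $u$ is last on her list. By Lemma~\ref{lem:opp}(ii) neither is better off, so $e\in M_e$.
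\end{proof}

\subsection{Optimality in SMI}
\label{sec:opt}
The \emph{rank} of an assigned agent is the position of their partner on their list. The \emph{profile} of $M$ is $\langle p_1,\dots,p_n\rangle$, where $p_k$ counts the agents of rank $k$. A stable matching is \emph{rank-maximal} if its profile is lexicographically maximum among stable matchings, and \emph{generous} if $\langle p_n,\dots,p_1\rangle$ is lexicographically minimum among them. The \emph{degree} of a matching is the largest rank in it. A stable matching of least degree has \emph{minimum regret}.

For $e\in E$, let $q_k(e)\in\{0,1,2\}$ be the number of agents of $e$ who list the other after position $k$. The \emph{weight vector} of $e$ is $\langle q_1(e),\dots,q_n(e)\rangle$. It need not be stored, since any entry can be computed from the two positions in constant time. The sum $q_k(M)=\sum_{e\in M}q_k(e)$ counts the agents of rank greater than $k$. An agent of rank $r$ is counted for $r-1$ positive values of $k$ and has a list of length at least $r$. Hence
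\begin{equation}
\label{eq:sum}
q_1(M)+\dots+q_n(M)\leq m.
\end{equation}
We have $p_k=q_{k-1}(M)-q_k(M)$ and $q_n(M)=0$. By Lemma~\ref{lem:opp}(i), $q_0(M)$ is the same for all stable matchings. So a stable matching is rank-maximal exactly when it lexicographically minimises $\langle q_1,\dots,q_n\rangle$ over the stable matchings, and generous exactly when it lexicographically minimises $\langle q_n,\dots,q_1\rangle$.

\section{Finding a rank-maximal stable matching using path reversal}
\label{sec:rm}

\subsection{Strategy}
In a digraph with distinguished vertices $s$ and $t$, a \emph{cut} is a vertex set that contains $s$ but not $t$. A cut $S$ is \emph{closed} if no arc leaves it. An arc $x\to y$ thus expresses the implication ``if $x\in S$ then $y\in S$''. If there is any closed cut, then the set of vertices reachable from $s$ is one. We proceed in three steps.
\begin{enumerate}
\item Build a digraph whose closed cuts give the stable matchings.
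\item For $k=1,\dots,n$, add arcs so that a closed cut stays closed exactly when it minimises $q_k$.
\item Output the matching given by the vertices reachable from $s$.
\end{enumerate}

\subsection{Stable matchings as closed cuts}
Let $e=(u,w)$ be any acceptable pair, where $u$ is the man. Define $\down(e)$ to be $u$'s best stable pair among those he likes less than $e$. Define $\up(e)$ to be $w$'s worst stable pair among those she likes more than $e$. In either case the value is $t$ if no such pair exists, with one exception: if $u$ has no stable pair at all, then $\down(e)=s$.

\begin{definition}
The digraph $D(I)$ has vertex set $F\cup\{s,t\}$ and the following arcs:
\begin{itemize}
\item[\textnormal{(A)}] $\down(e)\to\up(e)$, for each $e\in E$;
\item[\textnormal{(B)}] $\up(e)\to\down(e)$ and $\down(e)\to e$, for each $e\in F$;
\item[\textnormal{(C)}] $s\to e$, whenever $e$ is the best stable pair of a man or the worst stable pair of a woman.
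\end{itemize}
For a cut $S$, let $M(S)=\{e\in F: e\in S \text{ and } \down(e)\notin S\}$.
\end{definition}

Given $F$, one scan of each list finds all values of $\down$ and $\up$. So $D(I)$ has size $O(m)$ and can be built in $O(m)$ time.

\begin{lemma}
\label{lem:cuts}
The stable matchings of $I$ are exactly the sets $M(S)$, where $S$ is a closed cut of $D(I)$.
\end{lemma}
\begin{proof}
Say that a cut $S$ \emph{encodes} a matching $M\subseteq F$ if $M$ assigns every agent who has a stable pair and, for all $e=(u,w)\in F$,
\[
e\in S\iff u\text{ is no better off in $M$ than in }e\iff w\text{ is no worse off in $M$ than in }e.
\]
In that case the definitions of $\down$ and $\up$ give, for all $e=(u,w)\in E$,
\begin{equation}
\label{eq:meaning}
\begin{aligned}
\down(e)\in S&\iff u\text{ is worse off in $M$ than in }e,\\
\up(e)\in S&\iff w\text{ is better off in $M$ than in }e.
\end{aligned}
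\end{equation}
In particular $M=M(S)$. Moreover, $M$ is stable if and only if no arc of type (A) leaves $S$.

Let $M$ be stable. Let $S$ consist of $s$ and the pairs $e\in F$ whose man is no better off in $M$ than in $e$. By Lemma~\ref{lem:opp}, $S$ encodes $M$. Hence $M=M(S)$, and no arc of type (A) or (C) leaves $S$. No arc of type (B) leaves $S$ either, by \eqref{eq:meaning} and Lemma~\ref{lem:opp}(ii).

Conversely, let $S$ be a closed cut. Suppose that a man has stable pairs $e_1,\dots,e_r$ from best to worst, with $r\geq1$. Then $\down(e_i)=e_{i+1}$, where $e_{r+1}=t$. By (B) and (C), those in $S$ are $e_1,\dots,e_j$ for some $j\geq1$, and so $e_j$ is his only pair in $M(S)$. For $e\in F$, the arcs (A) and (B) give $\down(e)\in S\iff\up(e)\in S$. The same argument therefore applies to each woman, with $\up$ in place of $\down$ and her stable pairs listed from worst to best. So $M(S)$ is a matching and $S$ encodes it. It is stable because no arc of type (A) leaves $S$.
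\end{proof}

\subsection{Rank-maximal stable matchings}
Algorithm~\ref{alg} gives the whole method. In it, $B$ is a multiset of arcs, paths are simple, and $D\cup B$ is the digraph formed by the arcs of $D$ and the arcs that have at least one copy in $B$.

\begin{algorithm}[ht]
\caption{Finding a rank-maximal stable matching.}
\label{alg}
\begin{algorithmic}[1]
\State $D\gets D(I)$
\For{$k=1,\dots,n$}
  \State let $B$ consist of $q_k(e)$ copies of the arc $e\to\down(e)$, for each $e\in F$
  \While{$D\cup B$ has an $s$--$t$ path $P$}
    \For{each arc $x\to y$ of $P$}
      \State remove one copy of $x\to y$ from $B$, if there is one
      \State add one copy of $y\to x$ to $B$
    \EndFor
  \EndWhile
  \State $D\gets D\cup B$
\EndFor
\State \Return $M(S)$, where $S$ is the set of vertices reachable from $s$ in $D$
\end{algorithmic}
\end{algorithm}

We call a pass through the outer loop a \emph{round}, and a pass through the while loop a \emph{reversal}. The next lemma determines both the effect of a round and its length.

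\begin{lemma}
\label{lem:rev}
Suppose that the set $\mathcal C$ of closed cuts of $D$ at the start of round $k$ is non-empty, and let $\lambda=\min_{S\in\mathcal C}q_k(M(S))$. Then the round makes exactly $\lambda$ reversals. Afterwards, the closed cuts of $D$ are exactly the cuts $S\in\mathcal C$ with $q_k(M(S))=\lambda$.
\end{lemma}
\begin{proof}
For $S\in\mathcal C$, let $b(S)$ be the number of arcs of $B$ that leave $S$, counted with multiplicity. Initially $b(S)=q_k(M(S))$, by the definition of $M(S)$.

Consider the reversal of a path $P$. An arc of $P$ that leaves $S$ is not in $D$, so it is in $B$, and its removal lowers $b(S)$ by one. An arc of $P$ that enters $S$ raises $b(S)$ by one, as its reverse is added. The other arcs have no effect. Since $P$ leaves $S$ once more than it enters $S$, after $j$ reversals we have
\[
b(S)=q_k(M(S))-j\qquad\text{for every }S\in\mathcal C.
\]
As $b(S)\geq0$, the loop stops with $j\leq\lambda$. The closed cuts of $D\cup B$ are the cuts $S\in\mathcal C$ with $b(S)=0$, that is, with $q_k(M(S))=j$. When the loop stops there is such a cut, namely the set of vertices reachable from $s$ in $D\cup B$. Hence $j=\lambda$.
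\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
For any instance of \smi, Algorithm~\ref{alg} finds a rank-maximal stable matching in $O(m^2)$ time and $O(m)$ space. Its weight vectors have entries in $\{0,1,2\}$, and no arc multiplicity exceeds $2n+2$. In particular, a rank-maximal stable matching can be found in $O(nm^2\log n)$ time using polynomially-bounded weight vectors.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gs} and Lemma~\ref{lem:cuts}, $D(I)$ has a closed cut. By Lemma~\ref{lem:rev} and induction, the closed cuts after round $k$ are those closed cuts $S$ of $D(I)$ that lexicographically minimise $\langle q_1(M(S)),\dots,q_k(M(S))\rangle$. In particular the final digraph has a closed cut, so the set reachable from $s$ is one. By Lemma~\ref{lem:cuts} and Section~\ref{sec:opt}, the output $M^*$ is a rank-maximal stable matching.

By Lemma~\ref{lem:rev}, round $k$ makes $q_k(M^*)\leq2n$ reversals. Each multiplicity starts the round at $2$ or less and grows by at most one per reversal, so it never exceeds $2n+2$. By \eqref{eq:sum}, all rounds together make at most $m$ reversals, and hence at most $m+n$ searches for a path.

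Every arc that ever occurs is an arc of $D(I)$ or the reverse of one, because $e\to\down(e)$ is the reverse of an arc of type (B). For each of these $O(m)$ possible arcs we store one bit for $D$, one counter for $B$ and a pointer to its reverse. A search, a reversal, and the first and last steps of a round then take $O(m)$ time each. Together with Lemma~\ref{lem:pairs}, this gives $O(m^2)$ time and $O(m)$ space.
\end{proof}

As an example, consider the following instance, and write $ij$ for the pair $(u_i,w_j)$.
\[
\begin{array}{l@{\qquad\qquad}l}
u_1:\ w_1\ w_2 & w_1:\ u_2\ u_1\\
u_2:\ w_2\ w_1 & w_2:\ u_1\ u_3\ u_2\\
u_3:\ w_3\ w_2 & w_3:\ u_3
\end{array}
\]
Every acceptable pair except $32$ is stable. Apart from arcs out of $t$, the digraph has arcs from $s$ to $11$, $22$ and $33$, together with $12\to11$, $21\to22$, $12\to21$ and $21\to12$. Its two closed cuts give $\{11,22,33\}$, with profile $\langle4,1,1\rangle$, and $\{12,21,33\}$, with profile $\langle4,2,0\rangle$. Round 1 may reverse the paths $s,11,12,t$ and $s,22,21,t$, after which both cuts are still closed. Round 2 finds no path and adds the arc $22\to21$. Round 3 changes nothing. Every vertex except $t$ is now reachable from $s$, and the output is $\{12,21,33\}$.

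\section{Generous stable matchings}
\label{sec:gen}
Lemma~\ref{lem:rev} and inequality \eqref{eq:sum} do not depend on the order of the rounds. By Section~\ref{sec:opt}, running them in the order $k=n,\dots,1$ therefore finds a generous stable matching in $O(m^2)$ time. To bring the degree into the bound we first truncate the lists, following \cite{CM19}.

\begin{theorem}
\label{thm:gen}
For any instance $I$ of \smi, a generous stable matching can be found in $O(\min\{m,nd\}^2)$ time and $O(m)$ space, where $d$ is the degree of a minimum regret stable matching. The weights and multiplicities obey the bounds of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:gs} to find the set $A$ of agents assigned in the stable matchings. Form $I_k$ by keeping only the first $k$ entries on the list of each agent in $A$, and then deleting all unreciprocated entries from the lists of the other agents. No acceptable pair has both agents outside $A$, since it would block every stable matching. So the lists of $I_k$ have total length at most $\min\{m,2k|A|\}\leq\min\{m,4nk\}$.

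A stable matching of $I$ of degree at most $k$ is stable in $I_k$, assigns exactly $A$, and has the same profile in both instances. Conversely, let $M$ be a stable matching of $I_k$ that assigns exactly $A$. A pair that is acceptable in $I$ but not in $I_k$ was cut from the list of an agent in $A$, who is better off in $M$. So $M$ is stable in $I$, with degree at most $k$.

By Lemma~\ref{lem:opp}(i) applied to $I_k$, it follows that $d$ is the least $k$ for which the man-optimal stable matching of $I_k$ assigns exactly $A$. It also follows that the stable matchings of $I_d$ are precisely the stable matchings of $I$ of degree $d$. These include all the generous ones.

We find $d$ by trying $k=1,2,\dots$ in $O(dm)$ time. This is $O(\min\{m,nd\}^2)$, because $d\leq m\leq2n^2$. We then run Algorithm~\ref{alg} on $I_d$ with the rounds in reverse order. Both $n$ and the total list length of $I_d$ are $O(\min\{m,nd\})$, so this also takes $O(\min\{m,nd\}^2)$ time.
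\end{proof}

\section{Conclusions and future work}
\label{sec:conc}
Rank-maximal and generous stable matchings in \smi\ can each be computed with $O(m)$ runs of the Gale--Shapley algorithm and $O(m)$ graph searches, using only small integers. Cooper and Manlove \cite{CM19} asked whether Orlin's maximum flow algorithm could be adapted to weight vectors, in order to reach $O(nm^2)$ time. Theorem~\ref{thm:main} improves on that running time without any such adaptation. They also asked about adapting Feder's $O(n^{0.5}m^{1.5})$ method. We have not addressed that question, and it would be interesting to know whether a careful choice of paths, combined with a faster computation of the stable pairs, attains Feder's bound.

\end{document}
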